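# A tight conditional time bound for matching the Kruskal-based multi-level Steiner tree algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to compute multi-level Steiner trees as cheap as those found by KruskalMLST, the greedy algorithm of Ahmed, Sahneh, Hamm, Kobourov and Spence. That algorithm discounts the edges it has already bought. Its trees do well in experiments, but it takes $|T|^2$ shortest path computations for a terminal set $T$, whereas $|T|$ suffice without the discounts.

We show that this running time is optimal on sparse graphs up to subpolynomial factors. We assume that satisfiability of subexponential-size nondeterministic branching programs on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$ for any $\delta>0$. The bound applies to every algorithm of comparable quality. For an absolute constant $\gamma>0$, no $O(n^{3-\varepsilon})$-time algorithm always returns a tree costing at most $1+\gamma$ times that of KruskalMLST, even with proportional costs on graphs with $n$ vertices and at most $2n$ edges. With non-proportional costs, $1+\gamma$ can be replaced by any constant. With at most $n^\alpha$ terminals and levels, $0<\alpha\le1$, the optimal exponent is $1+2\alpha$. The same conditional bounds hold for the Prim-based variant.

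## 1 Introduction

We consider a version of the Steiner tree problem in which more important terminals must be joined by better edges.

**Definition 1 (Multi-level Steiner tree (MLST)).** An instance consists of a connected graph $G=(V,E)$, terminals $T\subseteq V$ with priorities $P:T\to\{1,\dots,\ell\}$, and costs $c_1(e)\le\dots\le c_\ell(e)$ for each edge $e$. An MLST is a tree containing $T$, with a rate $y(e)\in\{1,\dots,\ell\}$ on each edge, such that every edge between two terminals $u,v$ has rate at least $\min\{P(u),P(v)\}$. Its cost is $\sum_e c_{y(e)}(e)$, and $\mathrm{OPT}$ is the least such cost.

The costs are *proportional* if $c_i(e)=i\,c_1(e)$ for all $i$ and $e$. In that case we call $c_1(e)$ the *length* of $e$. Throughout, $n=|V|$.

Ahmed et al. [2] proposed the algorithm KruskalMLST. It repeatedly connects the pair of terminals that is cheapest to connect, paying only for upgrades on edges already bought. They proved that it is a $2\ln|T|$-approximation, and found that it beats the algorithms of Charikar et al. [7] on most of their test instances. Its running time is that of $|T|^2$ calls to Dijkstra's algorithm. Their variant GreedyMLST ignores earlier purchases and has the same guarantee with $|T|$ calls, but they report that its trees are much worse.

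We ask whether trees as good as those of KruskalMLST can be found faster, by any method. Our lower bounds hold on the following instances.

**Definition 2.** For $0<\alpha\le1$, an instance is *$\alpha$-sparse* if $|E|\le2n$, $|T|\le n^\alpha$, $\ell\le n^\alpha$, and all costs are positive integers with at most $\log^2n$ bits.

On such instances KruskalMLST takes time $n^{1+2\alpha+o(1)}$. The input has size at most $n^{1+\alpha+o(1)}$, or $n^{1+o(1)}$ if the costs are proportional.

### 1.1 Related work

Earlier lower bounds for MLST concern the quality of solutions. Chuzhoy et al. [8] prove $\Omega(\log\log n)$ hardness of approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Gholami and Hajiaghayi [12] show that the natural linear relaxation has integrality gap $\Theta(\log|T|)$. On the algorithmic side, Sahneh et al. [20] improve the guarantee of the greedy algorithm of [7] to $\lceil\log_2|T|\rceil+1$. We know of no earlier lower bound on the time needed to implement, or to compete with, the algorithms of [2].

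The closest time lower bounds are for partially dynamic shortest paths [18, 19]. These are conditional, and are at most quadratic in the number of edges. A cubic bound has to exploit the priorities as well as the updates.

We use several known ideas. Splitting the variables of a satisfiability instance into blocks follows Williams [21], and basing lower bounds on branching programs follows Abboud et al. [1]. Our digit decoder is a variant of the parametric shortest path construction of Carstensen [6] and Mulmuley and Shah [16]; see also Gajjar and Radhakrishnan [11]. Making a greedy algorithm evaluate a circuit is the usual way to prove it P-complete [4]. Disser and Skutella [10] show that the executions of certain classical optimization algorithms can solve hard search problems.

### 1.2 Our contributions

Assume that satisfiability of branching programs needs essentially exhaustive search (Hypothesis 3). We prove that on $\alpha$-sparse instances, no algorithm with running time $O(n^{1+2\alpha-\varepsilon})$ always comes

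- within a factor $1+\gamma$ of KruskalMLST when costs are proportional (Theorem 6), or
- within any fixed constant factor of KruskalMLST when costs are non-proportional (Theorem 8).

Under this hypothesis, the extra factor $|T|$ that KruskalMLST spends over GreedyMLST is unavoidable, even for an algorithm that is free to output a different tree.

The proof makes KruskalMLST search through all assignments of a branching program. The variables are split into three blocks, one for each factor in $|T|\cdot|T|\cdot|E|$. The first block is encoded in the priority of a terminal. The second is encoded in the current rate of some paths which the algorithm upgrades again and again. The third is a position in the graph.

When the algorithm meets a satisfying assignment, it buys a path that records it. This purchase then guides it to a cheap solution in a small but very expensive part of the instance. If there is no satisfying assignment, that part has no cheap solution.

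## 2 Preliminaries

We first describe the algorithms, the hypothesis, and the two published reductions that we use.

### 2.1 Review of the algorithms of Ahmed et al.

The algorithms maintain rates $y(e)$, initially $0$. Put $c_0(e)=0$. The *upgrade cost* of a simple path at rate $p$ is the sum over its edges of $\max\{0,c_p(e)-c_{y(e)}(e)\}$. To *buy* the path at rate $p$ is to replace $y(e)$ by $\max\{y(e),p\}$ on its edges. An edge is *bought* if $y(e)>0$, and a vertex is *touched* if it lies on a bought edge.

In KruskalMLST, all terminals are initially *active*. Each iteration chooses distinct active terminals $u,v$ with $P(u)\ge P(v)$, and a $u$–$v$ path, so as to minimize the upgrade cost at rate $P(v)$. It buys the path at that rate and makes $v$ inactive. We say that $v$ is *connected*. When one active terminal remains, cycles are removed, which does not increase the cost.

The Prim-based algorithm is the same, except that $u$ is always one fixed terminal of priority $\ell$.

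A *run* is an execution of either algorithm, with ties broken in any way. Its cost is the sum of the upgrade costs it pays, which equals $\sum_ec_{y(e)}(e)$ before cycles are removed. We write $\mathrm{GR}(I)$ for the **largest** cost of a run on the instance $I$. A lower bound for competing with $\mathrm{GR}$ therefore applies to both algorithms under every tie-breaking rule.

### 2.2 Branching programs

A (nondeterministic) *branching program* is a directed acyclic graph with a source and a sink, in which each arc is labelled by a literal or by the constant true. It *accepts* an assignment if some source–sink path has only true labels. Its size is its number of arcs.

**Hypothesis 3.** There is no $\delta>0$ for which satisfiability of branching programs with $N$ variables and size at most $2^{N/\log N}$ can be decided in time $O(2^{(1-\delta)N})$.

This is a form of the branching program hypothesis of [1]. It holds if the same statement holds for CNF formulas of this size and unrestricted width. It also holds if the statement holds for circuits of fan-in two and size $N^{1.99}$, since these can be evaluated in space $N^{0.995}\operatorname{polylog}N$ [22].

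The Exponential Time Hypothesis and its strong form for fixed clause width were refuted in 2026 (see [13, 15]), as was the APSP hypothesis [3]. We use none of these. As noted in [13], the refutation for fixed width does not by itself settle even CNF formulas of unrestricted width. We know of no refutation of Hypothesis 3.

Our reductions are deterministic. They also apply to randomized algorithms if the hypothesis is assumed for those.

### 2.3 Two gap reductions

We need reductions that map witnesses as well as instances. The first is the PCP theorem [5] with bounded occurrences [17]. The map on assignments is explicit in the proof of Dinur [9].

**Theorem 4 ([5, 9, 17]).** There are constants $0<\eta<1$ and $\Delta\ge1$ and a polynomial-time map from Boolean circuits $\varphi$ to CNF formulas $\psi$ with the following properties. Each clause of $\psi$ has at most three literals, and each variable occurs in at least one and at most $\Delta$ clauses. From a satisfying assignment of $\varphi$, one of $\psi$ can be computed in polynomial time. If $\varphi$ is unsatisfiable, every assignment violates at least an $\eta$ fraction of the clauses of $\psi$.

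The second is used only in Section 4. In the *priority Steiner tree* problem, each edge has one nonnegative cost and a priority. A solution is a set of edges in which each terminal reaches a given root through edges of at least its own priority.

**Theorem 5 ([8, Section 3]).** A Boolean circuit $\varphi$ of size $s$ can be mapped in time $s^{O(\log\log\log s)}$ to a priority Steiner tree instance $J$ and a number $\kappa>0$ with the following properties. From a satisfying assignment of $\varphi$, a solution of cost at most $\kappa$ can be computed within the same time bound. If $\varphi$ is unsatisfiable, every solution costs $\Omega(\log\log s)\,\kappa$.

The result is stated in [8] as a hardness of approximation. The form above describes its reduction, and the witness map is the construction of the solution in the satisfiable case.

## 3 Lower bound for proportional costs

**Theorem 6.** There is an absolute constant $\gamma>0$ such that the following holds under Hypothesis 3. For all $0<\alpha\le1$ and $\varepsilon>0$, no algorithm running in time $O(n^{1+2\alpha-\varepsilon})$ returns an MLST of cost at most $(1+\gamma)\mathrm{GR}(I)$ on every $\alpha$-sparse instance $I$ with proportional costs.

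The main step is the following lemma, which we prove in Section 5.

**Lemma 7.** Fix a rational $\alpha\in(0,1]$ and an integer $d\ge1$, and let $n_0=2^{N/(1+2\alpha)}$. Let $\mathcal B$ be a branching program and $\mathcal C$ a circuit with several outputs, both on $N$ variables and of size $2^{o(N)}$. In time $n_0^{1+2/d+o(1)}$ one can construct an instance $I_0$ with proportional costs, an integer $Z$, and non-terminal vertices $o_i^0,o_i^1$ for each output $i$ of $\mathcal C$, with the following properties.

**(a)** $I_0$ has at most $n_0^{1+2/d+o(1)}$ edges and at most $n_0^{\alpha+o(1)}$ terminals, and $\ell=n_0^{\alpha+o(1)}$. Exactly one terminal $r$ has priority $\ell$. The costs and $Z$ are positive integers bounded by $2^{O(N)}$.

**(b)** Let $I$ be an *extension* of $I_0$. This means that $I$ is obtained by adding vertices, adding edges that cost more than $Z$ at every rate, and making some new vertices terminals of priority below $\ell$. If $\mathcal B$ is satisfiable, then every run on $I$ begins by connecting the other terminals of $I_0$ to $r$ inside $I_0$, at total cost at most $Z$. At that moment there is an assignment $\xi$ accepted by $\mathcal B$ such that $o_i^b$ is touched if and only if output $i$ of $\mathcal C(\xi)$ equals $b$.

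*Proof of Theorem 6.* Suppose such an algorithm exists. By decreasing $\alpha$ slightly and then decreasing $\varepsilon$, we may assume that $\alpha$ is rational and $\varepsilon\le\alpha/2$. Fix an integer $d>9/\varepsilon$, and let $\gamma=\eta/(21\Delta)$.

Let $\mathcal B$ be a program as in Hypothesis 3, with $N$ large. Acceptance by $\mathcal B$ is computed by a circuit $\varphi$ of size $2^{O(N/\log N)}$. Theorem 4 gives a formula $\psi$ with $\nu$ variables and $\mu$ clauses, where $\nu\le3\mu$. It also gives a circuit $\mathcal C$ of size $2^{o(N)}$ that maps assignments accepted by $\mathcal B$ to satisfying assignments of $\psi$. Apply Lemma 7 to $\mathcal B$ and $\mathcal C$.

Let $M=\lceil(Z+\mu)/\gamma\rceil$, and extend $I_0$ as follows.

- For each variable $i$ of $\psi$, add a terminal and two literal vertices. Join the terminal to both literal vertices, the positive literal to $o_i^1$, and the negative literal to $o_i^0$. These edges have length $M$.
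- For each clause, add a terminal and join it to its literals by edges of length $M+1$.

All new terminals have priority 1. Call the result $I$, and put
$$\kappa=Z+2\nu M+\mu(M+1)\le(1+\gamma)(2\nu+\mu)M .$$

*Suppose $\mathcal B$ is satisfiable.* Consider a run after the iterations described in Lemma 7(b). Call a literal true if it is true under $\mathcal C(\xi)$. We claim that the following conditions hold from then on:

- the bought edges form a connected graph containing $r$;
- no active terminal other than $r$ is touched;
- the touched literal vertices are exactly the true literals of the connected variables;
- no further vertex of $I_0$ becomes touched.

All remaining purchases are at rate 1, at which bought edges are free.

Suppose first that some active clause terminal is adjacent to a touched literal. It can then be connected to $r$ at cost $M+1<2M$. A cheapest connection therefore contains only one unbought new edge, which must join a clause terminal to a touched literal. It buys only this edge.

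Otherwise, every connection begins with two unbought new edges and costs at least $2M$. If the run has not ended, some variable terminal is active, because every clause contains a true literal. That terminal can be connected through its true literal at cost $2M$. Conversely, a connection of cost $2M$ must go from a variable terminal through a literal to a touched vertex $o_i^b$, so the literal is true.

In both cases the conditions are preserved. Each variable costs $2M$ and each clause costs $M+1$, so $\mathrm{GR}(I)\le\kappa$.

*Suppose $\mathcal B$ is unsatisfiable.* Any MLST contains a literal vertex of each variable. Choosing one per variable gives an assignment, which violates at least $\eta\mu$ clauses. Each violated clause is adjacent to a further literal vertex of the tree, so the tree has at least $\nu+\eta\mu/\Delta$ literal vertices. Root the tree at $r$. Each new vertex in it has a parent edge of cost at least $M$. Since $2\nu+\mu\le7\mu$,
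$$\mathrm{OPT}\ge(2\nu+\mu+\eta\mu/\Delta)M\ge(1+3\gamma)(2\nu+\mu)M>(1+\gamma)\kappa .$$

*Running time.* Add non-terminal leaves, on edges of length $M$, until there are $n=\lceil n_0^{1+3/d}\rceil$ vertices. This changes neither the runs nor $\mathrm{OPT}$. By Lemma 7(a), the instance is now $\alpha$-sparse for large $N$. It can be written down in time $n^{1+\alpha+o(1)}=O(n^{1+2\alpha-\varepsilon})$, even if all $\ell|E|$ costs are listed.

The assumed algorithm returns a tree of cost at most $(1+\gamma)\kappa$ if and only if $\mathcal B$ is satisfiable. The total time is $O(n_0^{(1+3/d)(1+2\alpha-\varepsilon)})$. By the choice of $d$, this exponent is less than $1+2\alpha$. Since $n_0^{1+2\alpha}=2^N$, this contradicts Hypothesis 3. ∎

### 3.1 Tightness

The exponent $1+2\alpha$ is attained by KruskalMLST itself.

The factor $1+\gamma$ cannot be replaced by an arbitrary constant. Rounding the priorities to powers of two [7] and using Mehlhorn's Steiner tree algorithm [14] gives an 8-approximation for proportional costs in near-linear time.

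Many priorities are also necessary. Fix a priority $p$, and run Dijkstra's algorithm from all active terminals of priority at least $p$ at once, with upgrade costs at rate $p$. Scanning the edges between Voronoi cells, as in [14], gives the cheapest connection for each terminal of priority $p$. Hence KruskalMLST needs only $|T|\min\{\ell,|T|\}$ such computations.

## 4 Lower bound for non-proportional costs

If an edge has the same cost at all rates, a terminal of priority 1 can buy it on behalf of every level. We use this to guide the algorithm to a prescribed solution of an arbitrary instance.

**Theorem 8.** Assume Hypothesis 3. For all $0<\alpha\le1$, $\varepsilon>0$ and $\beta\ge1$, no algorithm running in time $O(n^{1+2\alpha-\varepsilon})$ returns an MLST of cost at most $\beta\,\mathrm{GR}(I)$ on every $\alpha$-sparse instance $I$.

*Proof.* We may assume that $\beta$ is an integer. Choose $\alpha,\varepsilon,d,\mathcal B$ and $\varphi$ as before, with $\varphi$ of size at least $N$. Theorem 5 gives an instance $J$ of size $2^{O(N\log\log N/\log N)}=2^{o(N)}$, whose gap exceeds $10\beta$ for large $N$.

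We first simplify $J$. Truncate its costs at $10\beta\kappa$, round them up to multiples of $\kappa/|E(J)|$, and rescale this unit to 1. Replace $\kappa$ by the integer $2|E(J)|$. The two cases now have cost at most $\kappa$ and at least $5\beta\kappa$, respectively. Next replace each edge by a path of the same cost. The path consists of one *zero edge*, which has cost 0 and the original priority, and of *unit edges*, which have cost 1 and are open to all priorities.

We continue to call this instance $J$. Renumber its priorities within $\{2,\dots,\ell-1\}$, and make its root $r'$ a terminal of priority $\ell-1$. There is room for this, since $\ell=2^{\Omega(N)}$ in Lemma 7. Let $T_J$ be the terminal set, including $r'$.

From an assignment accepted by $\mathcal B$ we can compute a list $e_1,\dots,e_\kappa$ of unit edges, possibly with repetitions, which together with the zero edges form a solution of $J$. Let $\mathcal C$ have one output $(e,j)$ for each unit edge $e$ and each $j\le\kappa$, indicating whether $e=e_j$. Apply Lemma 7, and put
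$$M=Z+1,\qquad q=3|T_J|\bigl(|E(J)|+2\kappa+1\bigr).$$
Call the cost $5\beta\kappa qM$ *prohibitive*. We extend $I_0$ by the vertices and terminals of $J$ and by the following.

- An edge $rr'$ costs $3M$ at every rate.
- Each zero edge costs $3M$ at rates up to its priority, and is prohibitive at higher rates.
- Each unit edge $e=ab$ is replaced by $\kappa$ *tracks*. Track $(e,j)$ is a path $a,v_{e,j,1},\dots,v_{e,j,q},b$. At every rate, its two end edges cost $3M$ and its inner edges cost $M$.
- For $j\le\kappa$ and $i\le q$, a *guide terminal* $u_{j,i}$ of priority 1 is joined to $v_{e,j,i}$ for every unit edge $e$. Each $v_{e,j,1}$ is also joined to $o^1_{(e,j)}$. These *guide edges* cost $M$ at rate 1 and are prohibitive at higher rates.

*Suppose $\mathcal B$ is satisfiable.* Consider a run after the iterations of Lemma 7(b), and let $e_1,\dots,e_\kappa$ be the list given by $\mathcal C(\xi)$. We claim that the guide terminals are connected next, all to $r$. We also claim that for each $j$ they are connected in increasing order of $i$, and that connecting $u_{j,i}$ touches only the two further vertices $u_{j,i}$ and $v_{e_j,j,i}$.

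Assume this has held so far. A connection involving a terminal of $J$ costs at least $3M$. A connection from an active $u_{j,i}$ begins with an edge to an untouched vertex $v_{e,j,i}$, followed by a second unbought edge. It thus costs at least $2M$. Equality is possible exactly when the second edge costs $M$ and ends at a touched vertex. This happens exactly when $e=e_j$ and $i$ is the first active index for $j$. The claim follows, and the guide terminals cost $2\kappa qM$ in total.

The inner edges of the tracks $(e_j,j)$ are now free at every rate. Any terminal of $J$ can therefore be connected to $r$ at cost at most $3M(|E(J)|+2\kappa+1)$. The remaining $|T_J|$ iterations cost at most $qM$ in total, so
$$\mathrm{GR}(I)\le Z+2\kappa qM+qM\le4\kappa qM .$$

*Suppose $\mathcal B$ is unsatisfiable.* Consider an MLST that pays no prohibitive cost. Its paths from $T_J$ to $r'$ have rate at least 2, so they avoid the guide edges. They also avoid $rr'$, which is a bridge once the guide edges are removed. These paths give a solution of $J$, and for each unit edge of that solution the tree contains a whole track. A track costs at least $qM$. Hence $\mathrm{OPT}\ge5\beta\kappa qM$.

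A tree of cost at most $\beta\,\mathrm{GR}(I)$ distinguishes the two cases. The padding and the running time are as in the proof of Theorem 6. ∎

## 5 Construction of the search instance

This section proves Lemma 7. All costs are proportional, so an edge of length $c$ and rate $y$ has upgrade cost $c\max\{0,p-y\}$ at rate $p$.

### 5.1 Controlling the order of the terminals

Let $H$ be a connected graph with positive integer lengths and a root $r$. A *request* consists of a vertex $v$ of $H$, a rate $p$ with $1\le p<\ell$, and an integer *offset* $\theta$. Its *key* is $\theta$ plus the least upgrade cost of a $v$–$r$ path at rate $p$. To *serve* the request is to buy such a cheapest path. A request is *pending* until it is served.

We turn a set of requests into an instance $I_0$. Let $\Sigma$ be $\ell$ times the total length of $H$, so that every key lies in $[\theta,\theta+\Sigma)$. Choose $\Theta$ so that $\Theta+\theta\ge\ell\Sigma$ for all requests. For each request, attach to $v$ a new terminal of priority $p$ by a pendant edge of length $\lceil(\Theta+\theta)/p\rceil$. The only other terminal is $r$, of priority $\ell$. Let $Z$ be $\ell$ times the total length of $I_0$.

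**Lemma 9.** Consider a run on an extension of $I_0$. While requests are pending, each iteration connects the terminal of a pending request to $r$ and serves that request. Its key is less than the minimum pending key plus $\ell$. These iterations cost at most $Z$ in total.

*Proof.* A connection inside $I_0$ costs at most $Z$, and one that uses an unbought new edge costs more. So the run stays in $I_0$, where it can spend at most $Z$.

By induction, the pendant edges of pending requests are unbought. Each has length at least $\Sigma$. Connecting a terminal to another pendant terminal thus costs more than connecting it to $r$. Finally, at rate $p$ the pendant edge of a request costs at least $\Theta+\theta$ and less than $\Theta+\theta+\ell$. The cost of connecting its terminal to $r$ is therefore $\Theta$ plus its key plus an error in $[0,\ell)$. ∎

### 5.2 A shortest path problem with two parameters

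A directed acyclic graph with a source and a sink is *layered* if every arc lies on a source–sink path and all such paths have the same number of arcs. Layer $i$ consists of the arcs that occur in position $i$. Parallel arcs are allowed.

**Lemma 10.** Fix $d$, and let $B\ge2$ and $K=B^d$. In time $B^2\operatorname{polylog}B$ one can construct a layered graph, the *decoder*, with $3^d-1$ layers and $O(B^2)$ arcs, such that the following hold.

- Each layer has an index in $\{1,\dots,d\}$, and every index occurs.
- Each arc carries a digit in $\{0,\dots,B-1\}$. Its weight is an affine function of a parameter $x$, with integer coefficients of absolute value $K^{O(1)}$.
- For each $x\in\{0,\dots,K-1\}$, the minimum-weight source–sink path is unique. In each layer of index $j$, its arc carries the $j$th base-$B$ digit of $x$. Its weight $\Phi(x)$ can be computed in time $\operatorname{polylog}B$.

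The proof is in Appendix A.

Let $k$ be the largest multiple of $d$ not exceeding $\alpha N/(1+2\alpha)$. Put $K=2^k=\Theta(n_0^\alpha)$ and $B=2^{k/d}$. Write an assignment as $(x,t,z)$, where $x,t\in\{0,\dots,K-1\}$ each encode $k$ variables and $z$ encodes the other $N-2k$. There are $\Theta(n_0)$ values of $z$.

We may assume that $\mathcal B$ has a source–sink path. Make it layered by deleting useless arcs and inserting arcs labelled true. Then put $N$ *recording layers* in front of it. The $i$th consists of two parallel arcs, labelled by the $i$th variable and by its negation. The accepted assignments do not change. Let $L_0=2^{o(N)}$ be the resulting number of layers.

Take one copy of this program for each $z$. Identify all sources into a vertex $s$ and all sinks into a vertex $r$. Replace every arc by a *test*, which is a decoder with parameter $x$ followed by a decoder with parameter $t$. Modify each test according to the label of its arc.

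- For a literal on a bit of $x$, choose a layer of the first decoder whose index is that of the digit containing this bit. Add 1 to the weight of each arc in this layer whose digit falsifies the literal.
- For a literal on a bit of $t$, do the same in the second decoder.
- For a literal on a bit of $z$ that is false in this copy, add 1 to every arc of the first layer.

Every path through a test weighs at least $\Phi(x)+\Phi(t)$. Equality can be attained if and only if the label is true under $(x,t,z)$.

Call the resulting graph $\mathcal A$, and put $\Psi=L_0\Phi$. The *excess* of an $s$–$r$ path at $(x,t)$ is its weight minus $\Psi(x)+\Psi(t)$. It is a nonnegative integer, and copy $z$ contains a path of excess 0 if and only if $\mathcal B$ accepts $(x,t,z)$.

In each test of a recording layer, call the vertex between the two decoders a *marker* of the test's literal. A path of excess 0 in copy $z$ visits markers of exactly the literals that are true under $(x,t,z)$.

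### 5.3 The graph and its requests

We now realize the weights of $\mathcal A$ as upgrade costs. Subdivide each arc of $\mathcal A$ into three arcs, of types *plain*, *static* and *clock*, in that order. Every layer then has one type. Let $L$ and $m$ be the new numbers of layers and arcs. Let $h$ be the least integer with $2^h\ge8L$, and put
$$R=2^{h+1}K,\qquad \ell=5R .$$

For an arc of $\mathcal A$ with weight $a_0+a_1x+a_2t$, define
$$g_1=10(a_0-3Ra_1),\qquad g_2=10(4Ra_1+Ra_2-a_0),\qquad g_3=-10Ra_2 .$$
Expanding gives
$$g_1(4R+x)+g_2(3R+x)+g_3(3R+x-t)=2\ell\,(a_0+a_1x+a_2t). \tag{1}$$
The three expressions in parentheses on the left are the costs per unit length of upgrading to rate $4R+x$ from the rates $0$, $R$ and $R+t$.

Let $\Gamma$ be the least integer greater than $\ell$ and all the $|g_i|$, and put
$$\Lambda=(4L+2)\Gamma m,\qquad W=2^h\Lambda .$$
We will use the relations
$$\Lambda\ge2L\Gamma,\qquad W\ge8L\Lambda\ge L\Gamma+2\ell,\qquad 2WK=\Lambda R. \tag{2}$$

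The undirected graph $H$ has three parts.

**The layered part.** Replace each of the $m$ arcs by a path of three edges: a *buffer*, a *meter*, and another buffer. Buffers have length $2\Lambda$. The plain, static and clock meters coming from an arc of $\mathcal A$ have lengths $\Gamma+g_1$, $\Gamma+g_2$ and $\Gamma+g_3$. These lie strictly between $0$ and $2\Gamma$. An $s$–$r$ path is *straight* if it corresponds to a directed path of $\mathcal A$.

**The wires.** Join a new vertex $w_0$ to $r$ by an edge of length $W$, the *trunk*. For each static or clock layer, build a path from $w_0$, called its *wire*, as follows.

1. It begins with a *connector* $w_0,w_1,\dots,w_h$, in which $w_{i-1}w_i$ has length $2^{h-i}\Lambda$. The inner vertices are new, and $w_h$ is an end of a meter in the layer.
2. It then passes through all meters of the layer, in all copies. Consecutive meters are joined by new edges of length $4L\Gamma$, called *links*.
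3. A last edge leads to a new vertex, the *tip*. Its length is chosen so that the part from $w_h$ to the tip has length exactly $\Lambda$.

Each connector has length $W-\Lambda$, and each wire has length $W$.

**The circuit part.** Assume that $\mathcal C$ consists of NAND gates and that its outputs are gates. Let $Y$ be one more than $\ell$ times the total length of the first two parts. For an input variable $f$, let $V_f^1$ and $V_f^0$ be the sets of markers of $f$ and of $\neg f$.

For each gate $g=\mathrm{NAND}(f,f')$, add vertices $g,g^0,g^1$, and put $V_g^b=\{g^b\}$. Join $g$ to $g^0$ and to $g^1$, and join $g^1$ to every vertex of $V_f^0\cup V_{f'}^0$, all by edges of length $Y$. Join $g^0$ to $r$ by an edge of length $Y+1$. If $g$ is output $i$, let $o_i^b=g^b$.

To specify the requests, define
$$A(x)=2\ell\,\Psi(x)+\tfrac L3\Gamma(10R+3x)+4L\Lambda(4R+x),\qquad C(t)=2\ell\,\Psi(t)-\tfrac L3\Gamma t .$$
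The function $2\ell\,\Phi(t)$ is a minimum of affine functions whose slopes are at most $(3^d-1)\Gamma$ in absolute value, because $2\ell|a_2|=|g_3|<\Gamma$. Since $L=6L_0(3^d-1)$, it follows that
$$|C(t')-C(t)|\le L\Gamma\,|t'-t| . \tag{3}$$

There are four kinds of requests. In the table, $x$ and $t$ range over $\{0,\dots,K-1\}$.

| Kind | Vertex | Rate | Offset |
|---|---|---|---|
| set-up | $w_0$; then, wire by wire, $w_1,\dots,w_h$ and the tip | $R$ | $\dots,-2\Omega,-\Omega$, in this order |
| $t$-tick | the tip of each clock wire | $R+t+1$ | $C(t)+\ell-2W$ |
| query $x$ | $s$ | $4R+x$ | $-A(x)$ |
| gate | each vertex $g$, in topological order | $1$ | $\Omega,2\Omega,\dots$, in this order |

Here $\Omega$ is $\Sigma+\ell$ plus the largest absolute offset of a tick or query. Let $I_0$ be the instance given by Section 5.1.

We have $L=2^{o(N)}$ and $m\le n_0B^2\,2^{o(N)}$, where $B^2\le n_0^{2/d}$. Both $\ell$ and the number of requests are $K2^{o(N)}$. The circuit part has at most $n_02^{o(N)}$ edges. All numbers are bounded by $2^{O(N)}$, and the construction takes time $2^{o(N)}$ per edge. This proves part (a) of Lemma 7 and the time bound.

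### 5.4 Analysis of a run

Assume that $\mathcal B$ is satisfiable. By Lemma 9 and the choice of $\Omega$, a run first serves the set-up requests in order, then all ticks and queries, and then the gate requests in order. By the choice of $Y$, no edge of the circuit part is used before the gate requests. We ignore those edges until then.

We say that the run is in *state $t$* if the following hold:

- the trunk and the clock wires have rate $R+t$;
- the static wires have rate $R$, and all other edges of $H$ are unbought;
- the served requests are exactly the set-up requests and the $t'$-ticks with $t'<t$.

**Lemma 11.** After the set-up requests, the run is in state 0.

*Proof.* All these requests have rate $R$, so we compare unbought lengths. From $w_0$, the trunk has length $W$. Every other path to $r$ contains a connector and a buffer, of total length $W+\Lambda$.

From $w_i$, going back to $w_{i-1}$ takes length $2^{h-i}\Lambda$, and the rest of the way is free. Going forward takes the remaining $(2^{h-i}-1)\Lambda$ of the connector and at least one buffer, which is more.

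From a tip, following the wire takes unbought length $\Lambda$, and every other path contains a buffer. Thus exactly the trunk and the wires are bought. ∎

**Lemma 12.** In state $t<K$, every cheapest path for query $x$ is straight. A straight path of excess $j$ at $(x,t)$ has upgrade cost $A(x)+C(t)+2\ell j$.

*Proof.* The formula follows by summing (1) along the path and adding the contributions of the shifts $\Gamma$ and of the $2L$ buffers.

Let $p=4R+x$. A straight path costs less than $p(4L\Lambda+2L\Gamma)$. All current rates are at most $2R\le p/2$, so every edge costs at least $p/2$ per unit length.

A path that uses the trunk or a connector edge passes through $w_0$. It contains either two connectors, or a connector and the trunk. Its cost is at least $p(W-\Lambda)\ge7pL\Lambda$, which is too large.

Any other path contains at least $2L$ buffers, since it must enter and leave every layer and links stay within a layer. If it contains a link, it costs at least $p(4L\Lambda+2L\Gamma)$. If it contains no link and is not straight, it traverses an arc backwards and so has more than $2L$ buffers. It then costs at least $p(4L\Lambda+2\Lambda)$. In both cases a straight path is cheaper. ∎

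The next lemma shows that the ticks act as a clock, which advances until some query has a path of excess 0.

**Lemma 13.** After all ticks and queries are served, there is an assignment $\xi$ accepted by $\mathcal B$ such that a literal has a touched marker if and only if it is true under $\xi$.

*Proof.* A tick can always follow its wire and the trunk at cost at most $2WK=\Lambda R$. An unbought buffer costs at least $2\Lambda R$ at the rate of any tick or query. So while no buffer is bought, each tick takes its wire and the trunk.

In state $t$, a pending $t'$-tick therefore has key $C(t')+\ell+2W(t'-t)$. By (2), (3) and Lemma 12, the keys in state $t$ are as follows.

| Request | Key |
|---|---|
| query $x$ with a path of excess 0 at $(x,t)$ | $C(t)$ |
| $t$-tick | $C(t)+\ell$ |
| any other pending tick or query | at least $C(t)+2\ell$ |

Let $t^*$ be the least $t$ for which $\mathcal B$ accepts some $(x,t,z)$. In a state $t<t^*$ the first row is empty, so by Lemma 9 a $t$-tick is served. This upgrades the trunk, and the keys of the other $t$-ticks drop to $C(t)+\ell-W$.

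As long as only $t$-ticks are served, no edge has a higher rate than it has in state $t+1$. Every query and every later tick therefore has key at least its key in state $t+1$. That key is at least
$$C(t+1)\ge C(t)-L\Gamma\ge C(t)+2\ell-W .$$
By Lemma 9, the remaining $t$-ticks are served next, and the run reaches state $t+1$.

The run thus reaches state $t^*$. There it serves a query from the first row, and buys a straight path $\mathcal P$ of excess 0 at rate at least $4R$. Let $\xi$ be the corresponding accepted assignment.

The length of $\mathcal P$ is at most $W$, so each remaining query can use $\mathcal P$ at cost at most $KW$. Each remaining tick still has a path of cost at most $2WK$. Both are cheaper than an unbought buffer, so no further buffer is bought. Outside the circuit part, markers are incident only with buffers. The touched markers are therefore exactly those on $\mathcal P$. ∎

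*Proof of Lemma 7(b).* It remains to follow the gate requests. We maintain two conditions. For every input or served gate $f$, the set $V_f^b$ contains a touched vertex if and only if $f$ has value $b$ on $\xi$. The vertices of unserved gates are untouched. Both hold initially by Lemma 13.

Consider the request of $g=\mathrm{NAND}(f,f')$. It has rate 1, so every touched vertex reaches $r$ for free. Any path from $g$ to $r$ begins with two unbought edges of length at least $Y$.

If $f$ or $f'$ has value 0, then $g^1$ has a touched neighbour, which gives a path of cost $2Y$. The path $g,g^0,r$ costs $2Y+1$. A path whose second edge ends at an untouched vertex needs a third unbought edge. This is a buffer or a circuit edge, so such a path costs at least $2Y+2$.

The only touched neighbour of $g^0$ is $r$. Hence the request touches $g^1$ if $f$ or $f'$ has value 0, and touches $g^0$ otherwise. Apart from $g$ itself, it touches no further vertex of $H$. Both conditions are preserved. Applying the first condition to the output gates, together with Lemma 9, proves (b). ∎

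## 6 Conclusion

Under Hypothesis 3, the $|T|^2$ shortest path computations of KruskalMLST cannot be improved by a polynomial factor on sparse graphs. This remains true if we ask only for a tree that is nearly as cheap, or, with non-proportional costs, for one within a constant factor. These are worst-case statements, and they do not conflict with the running times measured on random graphs in [2].

For proportional costs, the best factor relative to KruskalMLST that can be reached on sparse graphs in time $O(n^{3-\varepsilon})$ is, under the same hypothesis, a constant greater than 1. Its value is open. For non-proportional costs, it would be interesting to determine how fast this factor grows with $n$.

## A Proof of Lemma 10

The recursion with three copies and an additive register follows the scheme of [6, 16, 11]. We give a full proof because we need the parameter to range over consecutive integers.

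For $0\le j\le d$, put $b_j=B^{d-j}$ and $X_j=\lfloor x/b_j\rfloor$. Then $X_0=0$, and the $j$th digit of $x$ is $x_j=X_j-BX_{j-1}$.

A *routine* is a sequence of steps acting on an integer register $u$. Each step has an index in $\{1,\dots,d\}$ and a sign. An *execution* chooses at each step a digit $a\in\{0,\dots,B-1\}$ and pays a weight depending on $u$, $a$ and $x$. It then adds $a$ to the register or subtracts it, according to the sign. The execution is *honest* if it chooses $x_i$ at every step of index $i$.

**Claim.** For $0\le j\le d$ and integers $\lambda$, $U\ge0$ and $Q\ge1$, there are a routine $\Pi_j(\lambda,U,Q)$ with $3^j-1$ steps and a function $\Phi$ with the following properties, for all $0\le x<K$ and $|u|\le U$.

1. The honest execution from $u$ ends at $u$ and has weight $\Phi(x)+\lambda uX_j$.
2. Every other execution from $u$ has weight at least $\Phi(x)+Q$.

*Proof of the claim.* For $j=0$, take the empty routine and $\Phi=0$. For $j\ge1$, define
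$$f(a)=b_ja(a+1)-(2x+1)a,\qquad \pi(a)=f(a)+2b_{j-1}X_{j-1}a .$$
Then
$$\pi(a+1)-\pi(a)=2\bigl(b_j(BX_{j-1}+a+1)-x\bigr)-1,$$
which is negative for $a<x_j$ and positive otherwise. So the integer-valued function $\pi$ has its unique minimum at $x_j$, and $\pi(x_j)\le\pi(0)=0$. The term $f(a)$ is affine in $x$, and the recursion will supply the other term of $\pi$.

Set
$$D=Q+|\lambda|UK,\qquad \omega=2Db_{j-1},\qquad U'=U+3^jB,\qquad \lambda'=|\lambda|B+2\omega,$$
$$Q'=Q+2\lambda'U'K+4DKB+|\lambda|U'B .$$
The routine $\Pi_j(\lambda,U,Q)$ consists of five parts:

1. $\Pi_{j-1}(\lambda B-\omega,U',Q')$;
2. a step of index $j$ and sign $+$, with weight $Df(a)+\lambda ua$, where $u$ is the current register value;
3. $\Pi_{j-1}(2\omega,U',Q')$;
4. a step of index $j$ and sign $-$, with weight $Df(a)$;
5. $\Pi_{j-1}(-\omega,U',Q')$.

Let $\Phi'$ be the sum of the functions of the three subroutines, and put $\Phi=\Phi'+2D\pi(x_j)$. Note that $\Phi\le\Phi'$. In every execution the register stays within $[-U',U']$, so the induction hypothesis applies to each subroutine.

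Suppose all three subroutines are executed honestly, and the two steps choose $a$ and $a'$. The subroutines start at $u$, $u+a$ and $u+a-a'$. The total weight is
$$\Phi'(x)+X_{j-1}\bigl[(\lambda B-\omega)u+2\omega(u+a)-\omega(u+a-a')\bigr]+Df(a)+Df(a')+\lambda ua,$$
which equals
$$\Phi'(x)+\lambda u\,(BX_{j-1}+a)+D\pi(a)+D\pi(a').$$
If $a=a'=x_j$, this is $\Phi(x)+\lambda uX_j$, and the register returns to $u$. Otherwise, since $0\le BX_{j-1}+a<K$, it is at least $\Phi(x)+D-|\lambda|UK=\Phi(x)+Q$.

Now suppose some subroutine is executed dishonestly. Its weight exceeds its function by at least $Q'$. Each of the other two falls below its function by at most $\lambda'U'K$. Since $f(a)\ge-2KB$, the two steps together weigh at least $-4DKB-|\lambda|U'B$. The total is at least $\Phi'(x)+Q\ge\Phi(x)+Q$. This proves the claim.

To obtain the decoder, start $\Pi_d(0,0,1)$ at $u=0$. Create a vertex for each reachable pair of a position in the routine and a register value, and an arc for each choice of digit. Identify all vertices after the last step into a sink.

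There are $3^d-1$ layers, each with $O(3^dB^2)$ arcs, and every index occurs. The recursion has constant depth, and the parameters grow polynomially at each level, so all coefficients are $K^{O(1)}$. Source–sink paths correspond to executions. By the claim, the honest one is the unique path of minimum weight, and following it computes $\Phi(x)$. ∎
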